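# Global convergence of Newton's method with bounded steps for mappings and eigenvalue problems on Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract:** A global convergence criterion is established for Newton's method on a Lie group when the steps are cut to a fixed maximal length. The criterion rests on a one-sided inequality of Laguerre type. It needs no small initial residual and allows singular points, at which the step may be taken in the kernel of the differential. We verify it for Brockett's function $-\operatorname{tr}(x^TQxD)$ on $SO(N)$ with $D=\operatorname{diag}(1,\dots,N)$. For every symmetric $Q$ and every initial point, Mahony's Newton method with steps of length at most $1/(\sqrt2N)$, linearly normalized if $Q$ has multiple eigenvalues, converges to an eigenvector matrix of $Q$. In exact arithmetic it is within $\varepsilon$ of its limit after $N^5+O(\log\log(1/\varepsilon))$ steps, whatever the eigenvalues of $Q$. The result extends to the Cartan decomposition of every real semisimple Lie algebra. No choice of step sizes reduces the worst-case number of steps below order $N$.

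**Keywords:** Newton's method, Lie group, global convergence, Laguerre condition, symmetric eigenvalue problem

## 1 Introduction

Many problems of numerical linear algebra can be posed on Lie groups and homogeneous spaces, and this has been a main motive for extending Newton's method to such spaces; see [8, 13, 19, 27]. The model problem is due to Brockett [5]. Let $Q$ be a real symmetric $N\times N$ matrix, let $D=\operatorname{diag}(1,2,\dots,N)$, and put
$$\phi(x)=-\operatorname{tr}(x^TQxD)\quad\text{for each }x\in SO(N).\tag{1.1}$$
The critical points of $\phi$ are the matrices $x$ for which $x^TQx$ is diagonal, and the problem
$$\min_{x\in SO(N)}\phi(x)\tag{1.2}$$
is solved when the diagonal entries are in increasing order.

Two Newton methods for (1.2) move along one-parameter subgroups, that is, they replace $x$ by $x\exp X$ with $X$ skew-symmetric. Mahony's method [19], in the form given in [28, Algorithm 4.1], determines $X$ from
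$$\big[x^TQx,\;D+[X,D]\big]=0.\tag{1.3}$$
The method of Owren and Welfert [23], applied to the left-trivialized gradient of $\phi$, determines $X$ from
$$\big[x^TQx+[x^TQx,X],\;D\big]=0.\tag{1.4}$$

The convergence theory of these methods follows Kantorovich's theorem [14], which was carried over to Riemannian manifolds in [9]. Wang and Li [28] proved a version on Lie groups under a Lipschitz condition along one-parameter subgroups and applied it to (1.2). Point estimates, majorant conditions and larger convergence balls were obtained in [3, 12, 17]. All these results require the initial point to be close to a zero or to have a small Newton correction. For instance, the ball certified in [28, Example 4.2] for a $3\times3$ matrix has radius less than $0.004$.

Much less is known far from the solutions. For a single eigenvector there is the theorem of Parlett and Kahan on the Rayleigh quotient iteration (cf. [24]). For invariant subspaces, the global behaviour of Newton-like iterations was examined in [2], where heuristics were proposed to improve it. Global theorems are available for gradient methods [18, 21], Jacobi methods [15] and trust-region methods [1, 11], but these use other directions. The obstacle for the Newton direction is the set where the Jacobian is singular. Damped Newton iterations can converge to a point of this set which is not a solution [25], and the continuous Newton path (cf. [7, 26]) can end there. The latter does happen for (1.3), as Example 4.1 shows.

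The aim of this paper is to prove that Newton's method nevertheless solves the eigenvalue problem from every initial point, provided only that long steps are cut to a fixed length. No line search or acceptance test is used. In Section 3 we give a criterion for general mappings (Theorem 3.1). For a $C^3$-map $f$ from a compact group to a Euclidean space of the same dimension, it reduces to
$$\langle f(x),d^2f_xv^2\rangle<0\quad\text{whenever }v\ne0\text{ and }df_xv=0,$$
and this inequality is also necessary for uniform descent of the residual (Theorem 3.2). In Section 4 we obtain the following results.

- For every symmetric $Q$ and every $x_0$, method (1.3) with steps of length at most $1/(\sqrt2N)$ converges to an eigenvector matrix $x^*$ of $Q$, and $\|x_{N^5+j}-x^*\|\le(3/N)2^{-2^j}$ for each $j\ge0$. Sorting the columns then solves (1.2). Singular Newton equations and multiple eigenvalues are treated as in Algorithm 4.1 (Theorem 4.2).
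- A bound independent of the data holds for the Cartan decomposition of every real semisimple Lie algebra and for commuting families. This includes Hermitian matrices and the singular value decomposition (Corollary 4.2).
- If $Q$ has simple eigenvalues, method (1.4) also converges from every point, with a step bound and a number of steps that depend on the eigenvalue gaps (Corollary 4.1).
- With arbitrary step sizes, (1.3) can need of order $N$ steps, and (1.4) can need of order $1/\eta$ steps when the relative gap is $\eta$ (Proposition 4.2).

To our knowledge, no global convergence theorem has been published for either method. Several ingredients are classical. Bounding the step is a standard safeguard (cf. [7]). The control of a third derivative by a local quadratic quantity is modelled on self-concordance [22]. Our merit function is Jacobi's off-diagonal norm, applied in the case of (1.3) to $xDx^T$ in an eigenbasis of $Q$. The orthogonality behind Proposition 4.1 is that of polar representations [6], and steps of the form (4.4) occur for inverse eigenvalue problems in [10].

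All results are for exact arithmetic. They explain the global behaviour of Newton's method and are not meant to compete in cost with the QR algorithm. We make no claim about unshortened steps or about the Newton method of the Levi-Civita connection.

## 2 Notions and preliminaries

We follow the notation of [28]. Let $G$ be a connected finite-dimensional Lie group whose Lie algebra $\mathcal G$ carries an inner product, and let $W$ be a Euclidean space. For a $C^2$-map $f:G\to W$, $x\in G$ and $u\in\mathcal G$, write
$$df_xu=\frac{d}{dt}f(x\exp tu)\Big|_{t=0},\qquad d^2f_xu^2=\frac{d^2}{dt^2}f(x\exp tu)\Big|_{t=0}.$$
We use the distance
$$\rho(x,y)=\inf\Big\{\sum_{i=1}^k\|u_i\|\;\Big|\;y=x\exp u_1\cdots\exp u_k\Big\}.$$
It is left invariant and induces the topology of $G$. As $G$ is locally compact, $\rho$ is complete. If $G\subseteq SO(n)$ and the Frobenius norm is used, then $\|x-y\|\le\rho(x,y)$.

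For each $x\in G$ let a subspace $\mathcal U_x\subseteq\mathcal G$ of admissible directions be given, with
$$\dim\mathcal U_x\ge\dim W.\tag{2.1}$$
No continuity in $x$ is required. The basic case is $\dim W=\dim G$ and $\mathcal U_x=\mathcal G$.

**Definition 2.1.** Let $\delta>0$. A pair $(u,\mu)\in\mathcal U_x\times[0,1]$ is a *$\delta$-Newton pair* at $x$ if
$$df_xu=-\mu f(x),\qquad\|u\|\le\delta,\qquad(1-\mu)(\delta-\|u\|)=0.\tag{2.2}$$
The step is *full* if $\mu=1$.

If $df_x:\mathcal U_x\to W$ is invertible, the pair is unique, and $u$ is the Newton correction, cut to length $\delta$ when it is longer.

**Lemma 2.1.** *A $\delta$-Newton pair exists at each $x\in G$.*

*Proof.* If $df_xv=-f(x)$ for some $v\in\mathcal U_x$, take $\mu=\delta/\max\{\delta,\|v\|\}$ and $u=\mu v$. Otherwise $df_x:\mathcal U_x\to W$ is not onto, so its kernel is nontrivial by (2.1). Take $\mu=0$ and a vector $u$ of length $\delta$ in that kernel. $\square$

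**Definition 2.2.** Let $\Omega\subseteq G$, $\theta\ge1$ and $\delta,\gamma,K,M>0$. The map $f$ satisfies the *Laguerre condition* on $\Omega$ with these constants if the following holds. For each $x\in\Omega$ and each $\delta$-Newton pair $(u,\mu)$ at $x$, there is a number $m\ge\gamma\|u\|$ such that $g(t):=f(x\exp tu)$ satisfies, for each $t\in[0,1]$,
$$\theta\|g'(0)\|^2-\langle g(0),g''(0)\rangle\ge m^2,\tag{2.3}$$
$$\|g''(t)\|\le K\|u\|\,m,\tag{2.4}$$
$$\langle g(0),g''(t)-g''(0)\rangle\le Mt\|u\|\,m^2.\tag{2.5}$$

The essential requirement is (2.3). The other two are smoothness conditions along the one-parameter subgroup.

## 3 Convergence criteria

Newton's method with step bound $\delta$ and initial point $x_0$ is defined by
$$x_{k+1}=x_k\exp u_k\quad\text{for each }k=0,1,\dots,\tag{3.1}$$
where $(u_k,\mu_k)$ is any $\delta$-Newton pair at $x_k$. By Lemma 2.1 it never breaks down. We shall assume that
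$$M\delta\le1\quad\text{and}\quad2\sqrt\theta K\delta\le1,\tag{3.2}$$
and we set $r_*=\gamma\delta/(2\sqrt\theta)$.

**Lemma 3.1.** *Suppose that $f$ satisfies the Laguerre condition on $\Omega$ and that (3.2) holds. Let $(u,\mu)$ be a $\delta$-Newton pair at $x\in\Omega$, and write $r=\|f(x)\|$ and $r_+=\|f(x\exp u)\|$. Then*
$$r_+^2\le r^2-\frac{3\gamma^2}{16\theta}\|u\|^2,\qquad\|u\|\le\frac{\delta r}{r_*},\tag{3.3}$$
*and*
$$r_+\le\frac{\|u\|}{2\delta}\,r\quad\text{if }\mu=1.\tag{3.4}$$

*Proof.* Let $g$ and $m$ be as in Definition 2.2. Since $g'(0)=-\mu g(0)$, (2.3) and (2.4) give $m^2\le\theta\mu^2r^2+K\|u\|rm$. Hence, by (3.2),
$$m\le\big(\sqrt\theta\,\mu+K\|u\|\big)r\le2\sqrt\theta\,r.\tag{3.5}$$
As $m\ge\gamma\|u\|$, this proves the second inequality of (3.3).

By Taylor's formula,
$$g(1)=(1-\mu)g(0)+R,\qquad R:=\int_0^1(1-t)g''(t)\,dt.$$
From (2.4) we have
$$\|R\|\le\tfrac12K\|u\|m.\tag{3.6}$$
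If $\mu=1$, then $r_+=\|R\|\le\sqrt\theta K\|u\|r$ by (3.5), and (3.4) follows from (3.2). Moreover, (2.3), (2.5) and $M\|u\|\le1$ yield
$$2\langle g(0),R\rangle\le\theta\mu^2r^2-m^2+\tfrac13M\|u\|m^2\le\theta\mu^2r^2-\tfrac23m^2.\tag{3.7}$$

Suppose first that $\mu\le1/(2\theta)$. Then $1-\mu\ge\frac12$ and $\theta\mu^2\le\mu$. Also $\|R\|\le m/4$ by (3.2) and (3.6). Thus (3.7) gives
$$r_+^2\le(1-\mu)(1-\mu+\theta\mu^2)r^2-\tfrac23(1-\mu)m^2+\tfrac1{16}m^2\le r^2-\tfrac14m^2.$$

Suppose next that $\mu>1/(2\theta)$. Then $K\|u\|\le1/(2\sqrt\theta)<\sqrt\theta\mu$, so $m\le2\sqrt\theta\mu r$ by (3.5), and $\|R\|\le\mu r/2$ by (3.6). Therefore $r_+\le(1-\mu/2)r$ and
$$r^2-r_+^2\ge\tfrac34\mu r^2\ge\tfrac34\mu^2r^2\ge\frac{3}{16\theta}m^2.$$
In both cases the first inequality of (3.3) follows from $m\ge\gamma\|u\|$. $\square$

**Theorem 3.1.** *Let $x_0\in G$. Suppose that $f$ satisfies the Laguerre condition on $\Omega=\{x\mid\|f(x)\|\le\|f(x_0)\|\}$ and that (3.2) holds. Let $k_0$ be an integer with*
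$$k_0\ge\frac{16\,\theta\,\|f(x_0)\|^2}{3\gamma^2\delta^2}.\tag{3.8}$$
*Then every sequence generated by (3.1) converges to a zero $x^*$ of $f$, and $\|f(x_k)\|$ is nonincreasing. All steps with $k\ge k_0$ are full, and for each $j=0,1,\dots$*
$$\|f(x_{k_0+j})\|\le2r_*\,2^{-2^j},\qquad\rho(x_{k_0+j},x^*)\le4\delta\,2^{-2^j}.\tag{3.9}$$

*Proof.* Write $r_k=\|f(x_k)\|$. By (3.3) and induction, $r_k$ is nonincreasing and $x_k\in\Omega$. We claim that
$$r_{k+1}^2\le r_k^2-\tfrac34r_*^2\quad\text{whenever }r_k\ge r_*.\tag{3.10}$$
If $\mu_k<1$, then $\|u_k\|=\delta$ and (3.10) is the first inequality of (3.3). If $\mu_k=1$, then $r_{k+1}\le r_k/2$ by (3.4), which again gives (3.10).

Condition (3.8) reads $\frac34k_0r_*^2\ge r_0^2$. If $r_{k_0}\ge r_*$, then (3.10) would apply to each $k<k_0$ and give $r_{k_0}=0$, a contradiction. Hence $q_k:=r_k/r_*<1$ for each $k\ge k_0$.

For these $k$, (3.3) gives $\|u_k\|\le\delta q_k<\delta$, so $\mu_k=1$ by (2.2). Then (3.4) gives $q_{k+1}\le q_k^2/2$. Consequently $q_{k_0+j}\le2\cdot2^{-2^j}$ and
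$$\sum_{k\ge k_0+j}\|u_k\|\le2\delta q_{k_0+j}\le4\delta\,2^{-2^j}.$$
Since $\rho(x_k,x_{k+1})\le\|u_k\|$ and $\rho$ is complete, the sequence has a limit $x^*$. By continuity $f(x^*)=0$, and (3.9) holds. $\square$

On a compact group, the criterion has to be checked only at the singular points.

**Theorem 3.2.** *Let $G$ be compact, $\dim W=\dim G$ and $\mathcal U_x=\mathcal G$, and let $f$ be a $C^3$-map. The following assertions are equivalent.*

(i) *$\langle f(x),d^2f_xv^2\rangle<0$ for each $x\in G$ and each nonzero $v\in\ker df_x$.*

(ii) *There is $c>0$ such that, for all sufficiently small $\delta$, every $\delta$-Newton pair $(u,\mu)$ at every $x\in G$ satisfies $\|f(x\exp u)\|^2\le\|f(x)\|^2-c\|u\|^2$.*

*If they hold and $\delta$ is sufficiently small, then (3.1) converges to a zero of $f$ from every initial point, and (3.9) holds with $k_0=O(\delta^{-2})$ uniformly in $x_0$.*

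*Proof.* Assume (i). The set of pairs $(x,v)$ with $\|v\|=1$ and $\langle f(x),d^2f_xv^2\rangle\ge0$ is compact, and $df_xv\ne0$ on it. Hence, for a large $\theta\ge1$, the continuous function $\theta\|df_xv\|^2-\langle f(x),d^2f_xv^2\rangle$ is positive for all $x$ and all unit vectors $v$. Let $\gamma^2$ be its minimum. Then (2.3) holds with $m=\gamma\|u\|$.

By compactness there is $L>0$, independent of $x$, $u$ and $t$, such that
$$\|g(0)\|\le L,\qquad\|g''(t)\|\le L\|u\|^2,\qquad\|g'''(t)\|\le L\|u\|^3.$$
So (2.4) and (2.5) hold with $K=L/\gamma$ and $M=L^2/\gamma^2$. Lemma 3.1 gives (ii), and Theorem 3.1 gives the last assertion.

Conversely, let $v\in\ker df_x$ be a unit vector. Then $(\delta v,0)$ is a $\delta$-Newton pair and
$$\|f(x\exp\delta v)\|^2=\|f(x)\|^2+\delta^2\langle f(x),d^2f_xv^2\rangle+o(\delta^2).$$
Letting $\delta\to0$ in (ii) gives (i). $\square$

**Remark 3.1.** For $G=W=\mathbb R$ and $\theta=1$, (2.3) is a quantitative form of Laguerre's inequality $f'^2-ff''>0$, which holds for polynomials whose roots are real and simple. This is the class for which Barna [4] studied the global behaviour of Newton's method. Kantorovich's criterion and [28, Theorem 3.1] bound the *size* of the second derivative against the initial Newton correction, and so keep the iterates away from singular points. Condition (2.3) uses its *sign*: near a singular point, the decrease lost in the first-order term is recovered from the second-order term.

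## 4 Applications to optimization problems

Let $\mathfrak l$ be a Lie algebra of real $n\times n$ matrices that is closed under transposition. Write $\mathfrak l=\mathcal G\oplus\mathcal P$, where $\mathcal G$ and $\mathcal P$ are its skew-symmetric and symmetric parts, and let $G\subseteq SO(n)$ be the connected Lie group with Lie algebra $\mathcal G$. Every Cartan decomposition of a real semisimple Lie algebra can be realized in this way [16, Proposition 6.28]. Problem (1.2) corresponds to $\mathfrak l=\mathbb R^{N\times N}$.

We use the Frobenius inner product and one standard fact: all maximal abelian subspaces of $\mathcal P$ are conjugate under $G$, and so have the same dimension $\ell$ [16, Theorem 6.51 and Proposition 7.29].

For $A\in\mathcal P$ put $\mathcal P_A=\{Z\in\mathcal P\mid[A,Z]=0\}$. The identity
$$\langle[A,u],Z\rangle=\langle u,[A,Z]\rangle\tag{4.1}$$
shows that $[A,\mathcal G]$ is the orthogonal complement of $\mathcal P_A$ in $\mathcal P$, and that it has the same dimension as $[A,\mathcal P]$. An element $B\in\mathcal P$ is *regular* if $\mathcal P_B$ is abelian. In that case $\mathcal P_B$ is maximal abelian.

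Fix an arbitrary $A\in\mathcal P$ and a regular $B\in\mathcal P$ that is not a multiple of $I$. Let $\gamma$ and $\Gamma$ be the least and the greatest distance between distinct eigenvalues of $B$, and set
$$\kappa=1+\frac\Gamma\gamma\ge2,\qquad\sigma=\Big\|B-\frac{\operatorname{tr}B}{n}I\Big\|.$$
Let $W=[A,\mathcal G]$. For $x\in G$, decompose
$$H:=x^TBx=\Lambda+f(x)\quad\text{with }\Lambda\in\mathcal P_A\text{ and }f(x)\in W.\tag{4.2}$$
This defines a map $f:G\to W$, which vanishes exactly when $x^TBx$ commutes with $A$. The admissible directions are
$$\mathcal U_x=\{u\in[H,\mathcal P]\mid u\perp[\Lambda,\mathcal P_A]\}.\tag{4.3}$$
The orthogonality condition is void when $A$ is regular. The equation $df_xu=-\mu f(x)$ is equivalent to
$$\big[A,\;\mu H+[H,u]\big]=0.\tag{4.4}$$

**Lemma 4.1.** *For each $x\in G$ and $u\in\mathcal U_x$ we have $\dim\mathcal U_x\ge\dim W$ and*
$$\|f(x)\|\le\sigma,\qquad\|[H,u]\|\ge\gamma\|u\|,\qquad\|[\Lambda,u]\|\le\Gamma\|u\|.\tag{4.5}$$

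*Proof.* Since $H$ is regular, $\dim[H,\mathcal P]=\dim\mathcal P-\ell$. The commuting elements $A$ and $\Lambda$ lie in a maximal abelian subspace, which is contained in $\mathcal P_A\cap\mathcal P_\Lambda$. Hence $\dim[\Lambda,\mathcal P_A]\le\dim\mathcal P_A-\ell$, and so $\dim\mathcal U_x\ge\dim\mathcal P-\dim\mathcal P_A=\dim W$.

Let $P_i$ be the spectral projections of $A$. The map $Z\mapsto\sum_iP_iZP_i$ is the orthogonal projection of $\mathbb R^{n\times n}$ onto the kernel of the self-adjoint operator $[A,\cdot\,]$. It is therefore a polynomial in that operator and preserves $\mathfrak l$. It also preserves symmetry, so $\Lambda=\sum_iP_iHP_i$.

This projection fixes $I$, which gives $\|f(x)\|\le\sigma$. The formula for $\Lambda$ also shows that its eigenvalues lie between the extreme eigenvalues of $B$, which gives the last inequality of (4.5). Finally, $u\in[H,\mathcal P]$ is orthogonal to every matrix commuting with $H$, and the middle inequality follows by writing $u$ in an eigenbasis of $H$. $\square$

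The next proposition is the key to the applications.

**Proposition 4.1.** *For each $\delta>0$, the map (4.2) satisfies the Laguerre condition on all of $G$, with the above $\gamma$ and with $\theta=1$, $K=\sqrt2$, $M=\sqrt2\,\kappa$.*

*Proof.* Let $(u,\mu)$ be a $\delta$-Newton pair at $x$, and write $E=f(x)$. Define $T:\mathcal P\to\mathcal P$ by $TZ=[Z,u]$. This operator is skew-adjoint. The nonzero singular values of $u$ occur in pairs, so the spectral norm of $u$ is at most $\|u\|/\sqrt2$, and
$$\|TZ\|\le\sqrt2\,\|u\|\,\|Z\|.\tag{4.6}$$
If $\Pi$ is the orthogonal projection onto $W$, then $g(t)=\Pi e^{tT}H$. Put $m=\|TH\|$. By (4.5), $m\ge\gamma\|u\|$.

By (4.4), there is $\Delta\in\mathcal P_A$ such that
$$TH=\Delta-\mu E,\qquad\text{and so}\qquad m^2=\|\Delta\|^2+\mu^2\|E\|^2.$$
By (4.1) and (4.3), $\langle T\Lambda,\Delta\rangle=\langle u,[\Lambda,\Delta]\rangle=0$. Using also $\langle E,TE\rangle=0$ and $E=H-\Lambda$, we obtain
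$$\langle g(0),g''(0)\rangle=\langle E,T\Delta\rangle=-\langle TH,\Delta\rangle+\langle T\Lambda,\Delta\rangle=-\|\Delta\|^2.$$
Therefore
$$\|g'(0)\|^2-\langle g(0),g''(0)\rangle=m^2,$$
which is (2.3) with equality.

Since $e^{tT}$ is an isometry, (4.6) gives $\|g''(t)\|\le\|T^2H\|\le\sqrt2\|u\|m$. This is (2.4).

Finally, (4.5) gives $\|TE\|\le\|TH\|+\|T\Lambda\|\le m+\Gamma\|u\|\le\kappa m$. Consequently,
$$\langle g(0),g'''(t)\rangle=\langle T^2E,e^{tT}TH\rangle\le\sqrt2\,\kappa\,\|u\|\,m^2,$$
and (2.5) follows by integration. $\square$

**Theorem 4.1.** *Let $A\in\mathcal P$ be arbitrary, and let $B\in\mathcal P$ be regular and not a multiple of $I$. Let $\delta=1/(\sqrt2\kappa)$, and let $k_0$ be an integer with*
$$k_0\ge\frac{32\,\kappa^2\sigma^2}{3\gamma^2}.\tag{4.7}$$
*Then, for every $x_0\in G$, every sequence generated by (3.1) for the map (4.2) and the directions (4.3) converges to a point $x^*$ with $[A,x^{*T}Bx^*]=0$. All steps with $k\ge k_0$ are full, and $\rho(x_{k_0+j},x^*)\le4\delta\,2^{-2^j}$ for each $j\ge0$.*

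*Proof.* Condition (2.1) holds by Lemma 4.1. With the constants of Proposition 4.1, $M\delta=1$ and $2K\delta=2/\kappa\le1$, so (3.2) holds. Since $\|f(x_0)\|\le\sigma$, (4.7) implies (3.8). Thus Theorem 3.1 applies. $\square$

The constants in Theorem 4.1 depend only on $B$. We now return to (1.2), where $G=SO(N)$ with $N\ge2$ and $\mathcal P$ is the space of all symmetric matrices. Mahony's method turns out to be the case $B=D$.

**Algorithm 4.1.** Let $\delta=1/(\sqrt2N)$ and $x_0\in SO(N)$. For $k=0,1,\dots$:

1. Put $Q_k=x_k^TQx_k$. Find $X_k\in[Q_k,\mathcal P]$ and $\mu_k\in[0,1]$ such that
$$\big[Q_k,\;\mu_kD+[X_k,D]\big]=0,\qquad\|X_k\|\le\delta,\qquad(1-\mu_k)(\delta-\|X_k\|)=0.$$
2. Set $x_{k+1}=x_k\exp X_k$.

In practice one solves (1.3) and cuts the solution to length $\delta$ if it is longer. If (1.3) has no solution in $[Q_k,\mathcal P]$, one takes a solution of length $\delta$ of the homogeneous equation. When $Q$ has simple eigenvalues, $[Q_k,\mathcal P]$ consists of all skew-symmetric matrices, so no restriction is placed on $X_k$.

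**Theorem 4.2.** *Let $Q$ be any real symmetric $N\times N$ matrix and let $x_0\in SO(N)$. Then Algorithm 4.1 is well-defined, and every sequence it generates converges to a point $x^*$ such that $x^{*T}Qx^*$ is diagonal. For $k\ge N^5$ the step $X_k$ solves (1.3), and*
$$\|x_{N^5+j}-x^*\|\le\frac3N\,2^{-2^j}\quad\text{for each }j=0,1,\dots.\tag{4.8}$$
*Furthermore, let $\pi_k\in SO(N)$ be a signed permutation matrix for which the diagonal of $\pi_k^TQ_k\pi_k$ is nondecreasing. Then*
$$\phi(x_k\pi_k)-\min\phi\le2\|D\|\,\|Q\|\,\|x_k-x^*\|.\tag{4.9}$$

*Proof.* Take $A=Q$ and $B=D$. Then $\gamma=1$, $\kappa=N$ and $\sigma^2=N(N^2-1)/12$. The right-hand side of (4.7) equals $\frac89N^3(N^2-1)$, so we may take $k_0=N^5$.

Put $z_k=x_k^T$ and $u_k=-x_kX_kx_k^T$. Then $z_{k+1}=z_k\exp u_k$ and $\|u_k\|=\|X_k\|$. With $H=z_k^TDz_k$, conjugation by $x_k$ turns the equation in Step 1 into
$$\big[Q,\;\mu_kH+[H,u_k]\big]=0,\qquad u_k\in[Q,\mathcal P].$$
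This is (4.4). As $\dim[Q,\mathcal P]=\dim W$, Lemma 2.1 shows that Step 1 can be carried out.

We check that $[Q,\mathcal P]\subseteq\mathcal U_{z_k}$. Since $H$ has simple eigenvalues, $[H,\mathcal P]=\mathcal G$. Each element of $[\Lambda,\mathcal P_Q]$ commutes with $Q$, and is therefore orthogonal to $[Q,\mathcal P]$ by (4.1).

Hence $\{z_k\}$ is generated by (3.1), and Theorem 4.1 applies. Its limit $z^*$ satisfies $[Q,z^{*T}Dz^*]=0$. With $x^*=z^{*T}$, the matrix $x^{*T}Qx^*$ commutes with $D$ and so is diagonal. Estimate (4.8) follows because $\|x_k-x^*\|\le\rho(z_k,z^*)$ and $4\delta<3/N$.

Let $h$ and $\lambda$ be the diagonals of $Q_k$ and $x^{*T}Qx^*$, each arranged in increasing order. Then $\phi(x_k\pi_k)=-\sum_iih_i$ and $\min\phi=-\sum_ii\lambda_i$ (cf. [5]). Sorting does not increase the Euclidean distance between two vectors. Thus
$$\|h-\lambda\|\le\|Q_k-x^{*T}Qx^*\|\le2\|Q\|\,\|x_k-x^*\|,$$
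and (4.9) follows from the Cauchy–Schwarz inequality. $\square$

Estimate (4.8) bounds the error in the eigenvectors themselves, and no eigenvalue gap appears in it. This is possible because the iteration uses $Q$ only through the set of matrices commuting with it. For the same reason, $Q$ must be given exactly: the theorem does not make eigenvectors less sensitive to perturbations.

Exchanging the roles of $Q$ and $D$ gives the other method.

**Corollary 4.1.** *Suppose that $Q$ has simple eigenvalues, and let $\kappa$ be defined with $B=Q$. Then method (1.4), with step bound $\delta=1/(\sqrt2\kappa)$ in the sense of (3.1), converges from every $x_0\in SO(N)$ to a critical point $x^*$ of $\phi$. Moreover, $\rho(x_{k_0+j},x^*)\le4\delta\,2^{-2^j}$ for each $j\ge0$, where $k_0=\lceil\frac83N\kappa^4\rceil$.*

*Proof.* For $A=D$ and $B=Q$ we have $\mathcal U_x=\mathcal G$, and (4.4) with $\mu=1$ is (1.4). Since $\sigma^2\le N\Gamma^2/4\le N\kappa^2\gamma^2/4$, condition (4.7) holds. $\square$

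**Corollary 4.2.** *Let $\mathfrak l$ be any Lie algebra of real matrices closed under transposition. Let $B\in\mathcal P$ be regular and not a multiple of $I$, and let $A_1,\dots,A_p\in\mathcal P$ commute. Replace $\mathcal P_A$ in (4.2) and (4.3) by $\bigcap_i\mathcal P_{A_i}$, and $W$ by the orthogonal complement of this space in $\mathcal P$. Then the iteration of Theorem 4.1 converges from every initial point to a point $z^*$ with*
$$z^*A_iz^{*T}\in\mathcal P_B\quad\text{for each }i,$$
*and the same estimate holds, with $\delta$ and $k_0$ depending only on $B$.*

*Proof.* For a generic linear combination $A$ of the $A_i$, the eigenspaces of $A$ are the joint eigenspaces of the $A_i$. Hence $\mathcal P_A=\bigcap_i\mathcal P_{A_i}$. The iteration depends on $A$ only through $\mathcal P_A$, so Theorem 4.1 applies. Its limit satisfies $[A_i,z^{*T}Bz^*]=0$ for each $i$. $\square$

The next result shows that the dependence on the relative gaps of $B$ cannot be removed by any step size rule, including exact line search.

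**Proposition 4.2.** *Let $G=SO(N)$ with $N\ge3$, and let $A$ and $B$ be symmetric with simple eigenvalues. Let $b_1<b_2<b_3$ be eigenvalues of $B$ with $\eta:=(b_2-b_1)/(b_3-b_1)\le\frac14$. Then there is $x_0\in G$ such that every sequence $x_{k+1}=x_k\exp u_k$, in which $u_k$ satisfies (4.4) for some real $\mu_k$, has*
$$\|f(x_k)\|>\tfrac12(b_3-b_1)\quad\text{for each }k\le\frac1{160\,\eta}.$$

*Proof.* After changes of basis and an affine rescaling of $B$, we may assume that $A$ is diagonal and $B=\operatorname{diag}(0,\eta,1,\dots)$. Equation (4.4) says that $Z:=\mu H+[H,u]$ is diagonal. With $w=xux^T$ we have
$$xZx^T=\mu B+[B,w],\qquad x\exp u=(\exp w)x.\tag{4.10}$$
If $x=\operatorname{diag}(y,I_{N-3})$ with $y\in SO(3)$, then $xZx^T$ has off-diagonal entries only in its leading $3\times3$ block. By (4.10) the same is true of $w$, so the next iterate has the same form as $x$. We may therefore assume that $N=3$.

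Let $z=x^Te_3$, and suppose that $z_i^2\le\frac25$ for each $i$. Computing the squared norm of the leading $2\times2$ block of $xZx^T$ in two ways gives
$$\mu^2\eta^2+2\eta^2w_{12}^2=\|Z\|^2-2\|Zz\|^2+(z^TZz)^2\ge\tfrac15\|Z\|^2.$$
The $(3,3)$ entry in (4.10) shows that $|\mu|\le\|Z\|$. Since $\eta^2\le\frac1{16}$, it follows that $\|Z\|^2\le\frac{160}{11}\eta^2w_{12}^2$. On the other hand, (4.10) gives $\|Z\|^2\ge2(1-\eta)^2(w_{13}^2+w_{23}^2)$. Hence
$$w_{13}^2+w_{23}^2\le16\,\eta^2w_{12}^2.$$
If $w\ne0$, the axis of the rotation $\exp w$ thus makes an angle of sine at most $4\eta$ with $e_3$. Whatever the angle of rotation, the step moves $z$ by at most $8\eta$.

Choose $x_0$ with $z=(1,1,1)^T/\sqrt3$. Note that $(1/\sqrt3+1/20)^2<\frac25$. By induction, for $k\le1/(160\eta)$ the vector $z$ stays within $\frac1{20}$ of its initial value, and $z_i^2\le\frac25$. The off-diagonal part of $zz^T$ then has squared norm $1-\sum_iz_i^4\ge\frac35$. As $\|H-zz^T\|=\eta$, we conclude that $\|f(x_k)\|\ge\sqrt{3/5}-\frac14>\frac12$. $\square$

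**Remark 4.1.** For Mahony's method with $N\ge5$ and $Q$ having simple eigenvalues, take $B=D$ and $(b_1,b_2,b_3)=(1,2,N)$. Then more than $(N-1)/160$ steps may be needed. The worst-case number of steps before the quadratic phase therefore lies between orders $N$ and $N^5$; we do not know the exact order.

For method (1.4) with $Q=\operatorname{diag}(0,\eta,1)$ and $\eta\le\frac14$, more than $1/(160\eta)$ steps may be needed. Algorithm 4.1 reaches its quadratic phase for the same matrix within $243$ steps, for every $\eta$.

In particular, the two methods are different, although they are identified in [28, Proposition 4.1]. The proof given there interchanges two left invariant vector fields. By the Jacobi identity, the left-hand sides of (1.4) and (1.3) differ by $\big[[x^TQx,D],X\big]$, which in general is not zero away from the critical points. Compare the discussion of connections in [20].

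We close with two examples. The first shows that Theorem 4.2 cannot be obtained by following the continuous Newton path.

**Example 4.1.** Let $N=3$, let $A=Q$ be diagonal with distinct entries, and let $B=D-2I$, which gives the same iteration as $B=D$. Along a Newton path the off-diagonal part of $H$ shrinks and keeps its direction. Consider
$$H=t\begin{pmatrix}2y&\sqrt2&\sqrt2\\ \sqrt2&s-y&3\\ \sqrt2&3&-s-y\end{pmatrix},\qquad t>0,$$
which is the general traceless symmetric matrix with this off-diagonal direction. It has the spectrum $\{-1,0,1\}$ of $B$ exactly when $\det H=0$ and $\|H\|^2=2$. For $y>0$ these conditions read
$$s^2=\frac{(y-1)(y-2)(y+3)}{y},\qquad t^{-2}=4y^2+6+\frac6y.$$
Near $(y,s)=(1,0)$ the first equation forces $y\le1$, and $t^{-2}$ is increasing in $y$ there. Hence $t$ has a strict local minimum $\frac14$ on this curve. A Newton path starting from a nearby point of the curve cannot be continued below $t=\frac14$ and never reaches a solution. Algorithm 4.1 converges from all these points.

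**Example 4.2.** Let $p\ge q\ge1$ and $\mathfrak l=\mathfrak{so}(p,q)$. Then $G=SO(p)\times SO(q)$, and $\mathcal P$ consists of the matrices
$$\begin{pmatrix}0&C\\C^T&0\end{pmatrix},\qquad C\in\mathbb R^{p\times q}.$$
Let $B$ correspond to the rectangular diagonal matrix with entries $1,\dots,q$. Then $\mathcal P_B$ corresponds to all rectangular diagonal matrices, so $B$ is regular. Moreover $\gamma\ge1$, $\kappa\le2q+1$ and $\sigma^2=q(q+1)(2q+1)/3$. By Corollary 4.2, Newton's method with bounded steps converges, for every $C$ and from every initial point, to the factors of a singular value decomposition of $C$, up to signs and ordering. It reaches its quadratic phase within $O(q^5)$ steps, independently of $p$ and of the singular values.

Likewise, regard the complex $N\times N$ matrices as real $2N\times2N$ matrices and take $B=D$, so that $G=U(N)$. Corollary 4.2 then gives the bound $O(N^5)$ for Hermitian matrices, for commuting Hermitian families, and hence for normal matrices.
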